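\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\dfa}{\operatorname{DFA}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}

\title{Recovering the Automaton from the Hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the automaton cannot be efficiently recovered from a hyperplane of the automaton-counting kernel: two support strings can define a language with doubly exponentially many states, and emptiness of a halfspace is EXPSPACE-complete. In contrast, a linear combination of any number of $n$-state automata is determined by its values on strings of length $O(n^4\log^2 n)$. Kernel interpolation on strings of polynomial length therefore identifies a regular language exactly.
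\end{abstract}

\section{Background}
A kernel method returns its hypothesis as a weighted list of instances. When the instances are strings, this list defines a formal language. One would like to know which language it is, and whether it remains correct on strings longer than those seen in training. Both questions arise for other models as well; see \cite{WGY} on extracting automata from recurrent networks and \cite{CML} on length generalization.

Kernels were brought into grammatical inference as a way around the NP-hardness of finding a smallest consistent DFA \cite{Angluin,Gold}. Following the work of Kontorovich, Cortes and Mohri \cite{KCM,CKM}, Kontorovich \cite{Kon} introduced the kernel $K_n(x,y)$, which counts the $n$-state DFAs accepting both $x$ and $y$. Summing over $n$, he obtained a universal kernel under which every regular language is a halfspace. The framework was developed further by Kontorovich and Nadler \cite{KN}. One of the closing questions of \cite{Kon} is how to recover the automaton efficiently from the hyperplane. To our knowledge it has remained open.

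In this paper we answer it in the negative, over every alphabet with at least two letters and without complexity assumptions. Under the universal kernel of \cite{Kon}, two support strings of length at most $\ell$ can define a language that needs $2^{\ell!}$ states (Theorem~\ref{thm:size}). Recovery is intractable even when the automaton is small, because deciding whether a halfspace is empty is EXPSPACE-complete (Theorem~\ref{thm:hard}). This holds for $K_n$ with an offset, for the universal kernel cut off at a given level, and for the universal kernel in which an $n$-state automaton is assigned size $n^6$ in place of $n$.

We then show that the real-valued function behind the hyperplane behaves quite differently from its sign. Two inequivalent $n$-state automata disagree on a string of length at most $2n-2$ \cite{Moore}. A nonzero linear combination of $m$ such automata is nonzero on a string shorter than $mn$ \cite{Sch}, but a hyperplane combines $n^{\Theta(n)}$ of them. We prove a bound of $O(n^4\log^2n)$ that does not depend on $m$ (Theorem~\ref{thm:short}); we know of no earlier subexponential bound. It follows that, under $K_n$, every $n$-state language has support strings of polynomial length, and that interpolation on short strings is exact at all lengths. This remains true for any positive weighting of the automata. For some weightings, margin maximization needs training strings of doubly exponential length (Theorem~\ref{thm:svm}).

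\section{Hyperplanes and their languages}
\label{sec:defs}
Fix an alphabet $\Sigma$ with $k\ge2$ letters, two of which are $a$ and $b$. Implied constants may depend on $k$. A {\em table} $\delta$ on the states $1,\dots,n$ assigns to each letter a map from states to states, and $q\cdot x$ denotes the state reached from $q$ on reading $x$. A member of $\dfa(n)$ is a table together with a set of accepting states; the initial state is $1$. Summing over accepting sets gives
\begin{equation}
\label{eq:kn}
K_n(x,y)=\sum_{A\in\dfa(n)}\pred{x\in L(A)}\pred{y\in L(A)}
=2^{n-2}\sum_\delta\left(1+\pred{1\cdot x=1\cdot y}\right).
\end{equation}
The construction of \cite[Theorem 3.1]{Kon} turns any size function on automata into a universal kernel. Giving an $n$-state automaton size $n^c$, for a positive integer $c$, yields
\[
K^{(c)}(x,y)=\pred{x=y}+\sum_{n\,:\,n^c\le\min\{|x|,|y|\}}K_n(x,y).
\]
The kernel written out in \cite{Kon} is $K^{(1)}$.

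A {\em hyperplane} is a finite formal sum $P=\sum_s\alpha_s s$ of support strings. For a kernel $K$ we put $K(P,x)=\sum_s\alpha_sK(s,x)$, and the {\em language} of $P$ is $\{x:K(P,x)>0\}$. As input to an algorithm, $P$ is an explicit list of strings with integer weights in binary.

We also regard $P$ as a polynomial in noncommuting letters, whose degree is the length of its longest string. In a given table, a string $x$ acts on row vectors by $e_qx=e_{q\cdot x}$, and polynomials act by linearity. If the weights of $P$ sum to zero, then (\ref{eq:kn}) becomes
\begin{equation}
\label{eq:lin}
K_n(P,x)=2^{n-2}\sum_\delta\iprod{e_1P}{e_1x}.
\end{equation}

Suppose that $P$ has degree $\ell$. For $|x|>\ell$, the value $K^{(c)}(P,x)$ depends only on the states that $x$ reaches in the tables with at most $\ell$ states, and there are at most $\ell^{k\ell+1}$ such tables. The language of $P$ is thus accepted by a product automaton with $2^{\ell^{O(\ell)}}$ states. We next ask whether this construction can be substantially improved.

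\section{Two support strings can define a huge automaton}
The first obstacle is the size of the answer. The argument uses the independence of generating tuples of a simple group, which goes back to Hall \cite{Hall}.

\begin{thm}
\label{thm:size}
For every sufficiently large even $\ell$ there is an integer $\beta$ with $O(\ell\log\ell)$ bits such that every DFA for
\[
\{x: K^{(1)}(a^\ell,x)-\beta K^{(1)}(a,x)>0\}
\]
has at least $2^{(\ell!)^{k-1}}$ states.
\end{thm}
\begin{proof}
Call an $\ell$-state table {\em full} if its letters are permutations generating $A_\ell$ or $S_\ell$. Dixon \cite{Dixon} proved that two random permutations generate one of these groups with probability tending to $1$. Up to renaming of states there are therefore $N\ge(1-o(1))(\ell!)^{k-1}$ full tables; let $\delta_1,\dots,\delta_N$ represent them.

Let $\mathcal M$ be the finite monoid of joint actions of strings on all tables with at most $\ell$ states. Let $e$ be an idempotent in its minimal ideal, so that $G=e\mathcal Me$ is a group. In each table $\delta$, the map $e$ has minimum rank, and $G$ induces a permutation group $G_\delta$ on its image. Let $H_\delta$ be the kernel of $G\to G_\delta$. If $\delta$ is full, then $e$ acts as the identity and $G_\delta$ is the group generated by the letters.

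Suppose that $H_\delta\subseteq H_{\delta_i}$. Then $G_{\delta_i}$ is a quotient of $G_\delta$, so $|G_\delta|\ge\ell!/2$. This forces $\delta$ to be full and the quotient map to be an isomorphism. For $\ell\ge7$ such an isomorphism is conjugation by a permutation, so $\delta$ is a renaming of $\delta_i$.

For every other $\delta$, the image of $H_\delta$ in $G_{\delta_i}$ is thus a nontrivial normal subgroup, and it contains $A_\ell$. The iterated commutator of all these $H_\delta$ lies in their intersection, and its image still contains the perfect group $A_\ell$. Hence $G$ has a subgroup $H\cong A_\ell^N$ that acts independently on $\delta_1,\dots,\delta_N$ and acts as $e$ on every table that is not full.

Represent the elements of $H$ by strings longer than $\ell$, padding with a string for $e$ if necessary. On such strings $K^{(1)}(a,x)=1$, and by (\ref{eq:kn}),
\[
K^{(1)}(a^\ell,x)=C+2^{\ell-2}(\ell-1)!\sum_{i=1}^N\#\{q: q\cdot x=q\cdot a^\ell\text{ in }\delta_i\},
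\]
where $C$ is constant on $H$. Since $a^\ell$ is an even permutation in each $\delta_i$, this has a unique maximizer $h_0\in H$. Let $\beta$ be one less than the maximum. Strings for distinct $h,h'\in H$ are then distinguished by a suffix representing $h^{-1}h_0$, so at least $(\ell!/2)^N$ states are needed.
\end{proof}

\section{Recovery is intractable even for small automata}
One might still hope for an algorithm that is fast whenever the minimal automaton is small. In this section we rule that out.

\begin{thm}
\label{thm:hard}
The following problems are EXPSPACE-complete under polynomial-time many-one reductions.
\begin{enumerate}
\item Given $P$, an integer $\beta$, and $n$ in unary, is $K_n(P,x)>\beta$ for some $x$?
\item For any fixed $c\ge6$: given $P$, is its language under $K^{(c)}$ nonempty?
\item Given $P$, and $n$ in unary, is the language of $P$ nonempty under the kernel $K^{(1)}$ with its sum cut off at level $n$?
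\end{enumerate}
\end{thm}

The reduction goes through intersection emptiness, whose hardness is due to Kozen \cite{Kozen}. There are versions for injective automata \cite{BMMW} and EXPSPACE-hard versions for succinctly presented families \cite{BRL,DOSSW}. The difficulty here is that we do not get to choose the automata, since each support string brings in all of them. We must cancel the unwanted ones exactly, using only polynomially many strings.

Let $p\ge6$ and $n=p+1$. A pair of maps $(a,b)$ is {\em standard} if the states can be named $\Z_p\cup\{\bot\}$ so that both maps fix $\bot$, the map $a$ adds $1$ modulo $p$, and $b$ sends $0$ to $\bot$ and permutes the other residues in a single cycle. Such a naming is unique. Put $T=1-b^{p-1}$. On a standard pair, $e_0T=e_0-e_\bot$ and all other rows of $T$ are zero.

\begin{lem}
\label{lem:filter}
In time polynomial in $p$ one can write out an integer polynomial $\Phi(a,b)$ and an integer $\gamma\ge1$ such that $\Phi$ acts as $\gamma T$ on every standard pair, and as zero on every other pair of maps on at most $n$ states. Its degree is $O(p^2)$, and the absolute values of its weights sum to $O(4^pp^6)$.
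\end{lem}
\begin{proof}
For $m\in\{p-1,p\}$ let
\[
F_m(X)=X^{n+i}\prod_{1\le j\le n,\ j\ne m}(X^j-1).
\]
Every state reaches a cycle within $n$ steps, so $F_m$ annihilates any map that has no cycle of length $m$. Since $2m>n$, it does not vanish at a primitive $m$th root of unity. We may therefore choose $0\le i<m$ so that its remainder modulo $X^m-1$ has a nonzero constant term $\gamma_m$. At a state lying on an $m$-cycle, the diagonal entry of $F_m$ is $\gamma_m$.

Put $R=a+a^2+\dots+a^p$ and $g(X)=X(X+1)(X+2)(X+3)(X-p)$, and define
\[
\Phi=\pm\,T\,F_p(a)\;T\,aF_{p-1}(b)a^{p-1}\;T\,R\,g(bR)\;T.
\]
This is a product of boundedly many factors, each with polynomially many terms. The bounds on time, degree and weights follow.

Suppose that $\Phi$ does not act as zero. Then $a$ has a $p$-cycle $C$ and $b$ has a $(p-1)$-cycle. The rows of $T$ sum to zero. If $a$ mapped every state into $C$, all rows of $R$ would equal $\mathbf 1_C$, and $TR$ would vanish. So there is one further state $z$, and it is fixed by $a$.

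Let $w=\mathbf 1_C-pe_z$. Every vector $v$ with coordinate sum zero satisfies $vR=-v_zw$. In particular the rows of $TR$ are multiples of $w$, and
\[
w\,bR=\left(p\pred{z\cdot b=z}-\nu\right)w,\qquad \nu=\#\{q\in C:q\cdot b=z\}.
\]
Only two states lie outside the long cycle of $b$. Thus $\nu\le3$, and $\nu\le1$ if $b$ fixes $z$. The displayed eigenvalue is then a root of $g$ unless $z\cdot b=z$ and $\nu=1$, in which case the pair is standard.

On a standard pair, $TYT=Y_{00}T$ for every polynomial $Y$, and $e_0TR=w$. So $\Phi$ acts as $\pm\gamma_p\gamma_{p-1}g(p-1)T$. We choose the sign that makes this nonzero scalar positive.
\end{proof}

We now select a family among the standard pairs. Let $p=3r$. A {\em list system} consists of a set $U\subseteq[0,r)$, a list $D_u\subseteq[0,r)$ for each $u\in U$, and two residues $i_0,i_1$. A {\em selection} is an injective map $\sigma$ on $U$ with $\sigma(u)\in D_u$. It defines a partial automaton on $\Z_p$ in which $a$ adds $1$, the letter $b$ acts as $\sigma$, and all other transitions are undefined. The system {\em accepts} $x$ if $x$ leads from $i_0$ to $i_1$ under every selection. Put $\Delta=2^{n-2}\gamma\,p!$.

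\begin{lem}
\label{lem:list}
Given a list system and the number $N\ge1$ of its selections, one can compute in time polynomial in $p$ an integer polynomial $P$ and an integer $M\ge\Delta$ such that
\[
K_n(P,x)=M\ \text{ if $x$ is accepted},\qquad K_n(P,x)\le M-\Delta\ \text{ otherwise},
\]
and $K_j(P,\cdot)=0$ for $j<n$. The same holds for $a^{pt}P$, for every $t\ge0$. The degree of $P$ is $O(p^4)$, and the absolute values of its weights sum to $O(4^pp^7)$.
\end{lem}
\begin{proof}
Fix $h\in\Z_p\setminus U$. Choose $d\in\{r,2r\}$ with $h\notin[d,d+r)$, and let $\hat b$ be the string $ba^d$. Let $\mathcal E_h$ be the set of tables on $\Z_p\cup\{\bot\}$ in which
\begin{itemize}
\item $a$ adds $1$, and both $a$ and $b$ fix $\bot$;
\item $b$ extends a selection and sends $h$ to $\bot$;
\item $\hat b$ permutes $\Z_p\setminus\{h\}$ in a single cycle.
\end{itemize}
The remaining letters are arbitrary. A selection prescribes $|U|$ arcs of the cycle, leading from $[0,r)$ to $[d,d+r)$. These arcs are vertex-disjoint and avoid $h$. Hence every selection has extensions, and
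\[
|\mathcal E_h|=N\,(p-2-|U|)!\;n^{(k-2)n}.
\]

By Lemma~\ref{lem:filter}, $\Phi(a,\hat b)$ vanishes in a table with at most $n$ states unless $(a,\hat b)$ is standard. In that case, rotate the names so that the residue sent to $\bot$ is $h$. For $u\in U$ and $j\in\Z_p\setminus D_u$, consider the string
\[
s_{u,j}=a^{u-h}\,b\,a^{h-j}\;\hat b^{\,p-1}\;a^{j-h+d}\;\hat b^{\,p-2}\,a^{h-u},
\]
where exponents of $a$ are reduced modulo $p$. Started at $h$, it enters the factor $\hat b^{\,p-1}$ in state $u\cdot b+h-j$. That factor sends $h$ to $\bot$ and fixes all other states. So $s_{u,j}$ takes $h$ to $\bot$ if $u\cdot b=j$, and back to $h$ otherwise. Define
\[
P_h=a^{h-i_0}\,\Phi(a,\hat b)\Big(\prod_{u,j}s_{u,j}\Big)a^{i_1-h}.
\]
If the table is a renaming of a member of $\mathcal E_h$ with initial state $i_0$, then $e_1P_h=\gamma(e_{i_1}-e_\bot)$. Otherwise $e_1P_h=0$. A prefix $a^{pt}$ changes neither case.

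Let $P=\sum_hP_h$. Its weights sum to zero because each $P_h$ has $1-\hat b^{\,p-1}$ as a factor. Each $P_h$ contains at most $p^2$ strings $s_{u,j}$, of length $O(p^2)$, so the size bounds follow from Lemma~\ref{lem:filter}. Every member of $\mathcal E_h$ has $p!$ renamings that send $i_0$ to $1$. Thus (\ref{eq:lin}) gives $K_j(P,\cdot)=0$ for $j<n$, and
\[
K_n(P,x)=\Delta\sum_{h\notin U}\ \sum_{\delta\in\mathcal E_h}\left(\pred{i_0\cdot x=i_1}-\pred{i_0\cdot x=\bot}\right).
\]

Set $M=\Delta\sum_h|\mathcal E_h|$. If $x$ is accepted, every summand is $1$. If not, then under some selection the run on $x$ ends in the wrong state, or stops at a letter other than $a,b$, or stops on reading $b$ in a state $h\notin U$. Use this $h$ in the last case and any $h$ in the others. Extend the selection to a member of $\mathcal E_h$ whose remaining letters send everything to $\bot$. The corresponding summand is at most $0$.
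\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For membership, guess a string letter by letter while keeping the state of the product automaton of Sec.~\ref{sec:defs} (in problems 1 and 3, over the tables with at most $n$ states). This takes exponential space, and Savitch's theorem removes the nondeterminism.

For hardness we start from a rewriting problem. The input is $m$ in unary, a symbol set $\Xi$ containing $\square,\mathsf s,\mathsf f$, and rules $\xi\eta\to\xi'\eta'$ on adjacent symbols. The question is whether $\mathsf s\square^{2^m-1}$ can be rewritten to $\mathsf f\square^{2^m-1}$. This is EXPSPACE-hard by the usual encoding of a Turing machine, in which the state is stored in the scanned cell and the machine writes its own input and erases its tape before accepting. We add a first step $\square\square\to\mathsf s\square$ and a last step $\mathsf f\square\to\square\square$, both at address $0$, so that the tape starts and ends blank.

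{\em Cells.} To each address $z\in\{0,1\}^m$ we attach a partial automaton with states $(\xi,c_1,c_2)\in\Xi\times\Z_{m+1}^2$. Its initial and final state is $(\square,0,0)$. It has three kinds of operations, all of them partial injections.
\begin{itemize}
\item A {\em comparison}, specified by a counter, a position $j$, a bit $\theta$ and a sign, adds $\pm\pred{z_j\ne\theta}$ to that counter.
\item A {\em rule} $\xi\eta\to\xi'\eta'$ requires the symbol $\xi$ and replaces it by $\xi'$ if $c_1=0$. It requires $\eta$ and replaces it by $\eta'$ if $c_1\ne0$ and $c_2=0$. Otherwise it does nothing.
\item The {\em test} is the identity on states with $c_1=c_2=0$ and is undefined elsewhere.
\end{itemize}
An {\em instruction} first uses comparisons to add to $c_1,c_2$ the Hamming distances from $z$ to two addresses $u$ and $v=u+1$, with the bits of $u$ and $v$ interleaved. It then applies a rule, subtracts the distances to two arbitrary addresses $u',v'$, and applies the test. Looking at the cells $z=u$ and $z=v$, we see that all cells survive if and only if $u'=u$, $v'=v$ and the rule is applicable at $u,v$. In that case the instruction carries out the rule.

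A nondeterministic automaton of polynomial size, the {\em control}, recognizes the sequences of instructions that begin and end with the two added steps and use the given rules in between. We give it one initial and one final state. The rewriting instance is positive if and only if some sequence is accepted by the control and by all $2^m$ cells.

{\em Switches.} Number the cell states $0,1,\dots$. Let the letter $\tau_j$ exchange the states $0$ and $1$ if $z_j=1$, and act as the identity if $z_j=0$. A comparison acts as one of two permutations $\pi_0,\pi_1$, according to $z_j$. Write $\pi_0^{-1}\pi_1$ as a product of polynomially many transpositions $g_i\,(0\ 1)\,g_i^{-1}$. The comparison is then the word $\pi_0\prod_i g_i\tau_jg_i^{-1}$, where each constant permutation is a new letter. We make this substitution in the control. Now only the letters $\tau_j$ depend on $z$.

Next, replace each edge of the control by a path of three edges, surrounding its label with two new letters private to that edge. These letters act as the identity on cells. Every letter is now a partial injection in the control as well.

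{\em Two letters.} Number the letters $0,\dots,I-1$, let $J$ bound the number of states in the control and in a cell, and take $p=3r$ with $r\ge IJ$. We encode the control and the cells as one list system each. A transition from $q$ to $q'$ on letter $i$ becomes the list $D_{iJ+q}=\{iJ+q'\}$. The one exception is in the cell system: if $i$ is a letter $\tau_j$, then $iJ$ and $iJ+1$ both receive the list $\{iJ,iJ+1\}$. The control system has one selection. The cell system has $2^m$, one for each address.

A third system has $U=\{iJ:0\le i<I\}$, lists $D_u=\{u\}$ and $i_0=i_1=0$. It accepts exactly those strings that, modulo $a^p=1$, are products of blocks $a^{iJ}ba^{-iJ}$. In the other two systems such a block simulates letter $i$. So the instance is positive if and only if the three systems accept a common string.

Apply Lemma~\ref{lem:list} to each system, and let $P$ and $M$ be the sums of the results. With $\beta=M-\Delta/2>0$, we have $K_n(P,x)-\beta=\Delta/2$ on the common strings and $K_n(P,x)-\beta\le-\Delta/2$ on all others. This proves part 1.

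For part 2, let $pt$ be the least multiple of $p$ that is at least $n^c$, and take the hyperplane $a^{pt}P-\beta a$. We may assume that $p$ is large. Then all strings of $a^{pt}P$ have lengths in $[n^c,(n+1)^c)$, and their weights are smaller than $\Delta/2$ in absolute value. Also $K^{(c)}(a,x)=\pred{x=a}+\pred{|x|\ge1}$. The value of the hyperplane is therefore nonpositive when $|x|<n^c$. When $|x|\ge n^c$, it differs from $K_n(P,x)-\beta$ only by the weight of $x$, which cannot change the sign. The language thus consists of the common strings of length at least $n^c$. If $x$ is a common string then so is $a^{pt}x$, and part 2 follows. For part 3 the same hyperplane defines the common strings of length at least $n$.
\end{proof}

\begin{cor}
Fix $c\ge6$. There is an $\epsilon>0$ such that every algorithm converting hyperplanes for $K^{(c)}$ into equivalent DFAs takes more than $2^{s^\epsilon}$ steps on infinitely many inputs whose language is empty, where $s$ is the input size. This holds even if the algorithm has an oracle for the kernel.
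\end{cor}
\begin{proof}
Suppose that an algorithm meets this time bound on all but finitely many inputs with empty language. Running it with a clock and inspecting its output decides emptiness. This takes space $2^{O(s^\epsilon)}$, since the kernel can be evaluated in polynomial space. For small $\epsilon$, that contradicts Theorem~\ref{thm:hard} and the space hierarchy theorem.
\end{proof}

\section{Short strings determine every hyperplane}
We now turn from the sign of a hyperplane to its values. Let $V_n$ be the real span of the functions $\pred{x\in L(A)}$ with $A\in\dfa(n)$, and note that $V_1\subseteq V_2\subseteq\cdots$. Let $t(n)$ be the least $t$ such that a member of $V_n$ vanishing on all strings shorter than $t$ vanishes everywhere. For weighted automata no such $t$ exists, even with one state, since the functions $\lambda^{|x|}$ span a space of infinite dimension.

\begin{thm}
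\label{thm:short}
We have $(3/\pi^2-o(1))\,n^2\le t(n)\le O(n^4\log^2n)$.
\end{thm}

A {\em representation} $\rho$ of dimension $d$ assigns a $d\times d$ matrix to each letter, and hence to each polynomial. We use two known facts. By the density theorem, an irreducible complex representation takes every matrix as a value, and two non-isomorphic ones jointly take every pair of matrices. By a theorem of Shitov \cite{Shitov}, the algebra generated by any set of $d\times d$ matrices over a field is spanned by their products of length at most $2d\log_2d+4d$.

The main step is to interpolate on exponentially many representations in polynomial degree. We combine a halving argument, like the one that bounds the recursive teaching dimension \cite{DFSZ}, with the absorption of traces by alternating polynomials, a device of Razmyslov and Zubrilin (see \cite{KBR}).

\begin{lem}
\label{lem:interp}
Let $n\ge2$ and $1\le w\le n$. Let $\mathcal S$ be a set of at most $n^{kn+1}$ pairwise non-isomorphic irreducible complex representations of dimension at most $w$. Suppose that the eigenvalues of all $\rho(x)$, for $\rho\in\mathcal S$ and $x\in\Sigma^*$, lie in a set $\Lambda$ of size at most $nw+1$. Then for any matrices $(B_\rho)_{\rho\in\mathcal S}$ of the appropriate sizes there is a polynomial $P$ of degree $O(n^2w^2\log^2n)$ with $\rho(P)=B_\rho$ for all $\rho\in\mathcal S$.
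\end{lem}
\begin{proof}
We show that every nonempty $Z\subseteq\mathcal S$ has a member $\rho_0$ at which polynomials of the stated degree take every value while vanishing on the rest of $Z$. The lemma then follows by induction on $|Z|$: interpolate on $Z\setminus\{\rho_0\}$ and add a correction at $\rho_0$.

Let $D=O(w\log n)$ be Shitov's bound for dimension $2w$. Let $d$ be the largest dimension occurring in $Z$, and let $Z_d$ be the set of members of that dimension. A {\em trace polynomial} is a commutative polynomial in the functions $\rho\mapsto\tr\rho(u)$, $u\in\Sigma^*$. Its {\em length} is the largest total length of the strings in one of its monomials.

We first isolate one member of $Z_d$ by a trace polynomial. Suppose that $Z'\subseteq Z_d$ has at least two members. Any two of them jointly take the value $(I,0)$ in degree at most $D$, so some string $u$ with $|u|\le D$ has nonconstant trace on $Z'$. Hence for some $\lambda\in\Lambda$, the algebraic multiplicity $m_\rho$ of $\lambda$ in $\rho(u)$ is nonconstant on $Z'$. Let $m$ be its minimum. Let $E$ be the Lagrange polynomial that equals $1$ at $\lambda$ and $0$ on the rest of $\Lambda$, and put
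\[
h_1(\rho)=\tr E(\rho(u))-m,\qquad
h_2(\rho)=\frac{\partial^m}{\partial X^m}\det(XI-\rho(u))\Big|_{X=\lambda}.
\]
Both are trace polynomials of length at most $nwD$; for $h_2$ this follows from Newton's identities. On $Z'$, the first equals $m_\rho-m$, and the second is nonzero exactly when $m_\rho=m$. Their supports thus split $Z'$ into two nonempty parts, of which we keep the smaller. Starting from $Z_d$, we reach a single member $\rho_0$ within $\log_2|\mathcal S|$ steps. The product $h$ of the chosen factors has length $O(n^2w^2\log^2n)$, and $\rho_0$ is the only member of $Z_d$ at which it is nonzero.

It remains to remove the traces. Consider the Capelli polynomial
\[
C(X;Y)=\sum_{\pi\in S_{d^2}}\sgn(\pi)\,Y_0X_{\pi(1)}Y_1X_{\pi(2)}\cdots X_{\pi(d^2)}Y_{d^2}.
\]
It is alternating in $X_1,\dots,X_{d^2}$, so it vanishes on matrices of size less than $d$. On $d\times d$ matrices it equals the determinant of $X_1,\dots,X_{d^2}$, viewed as vectors in $\C^{d^2}$, times a matrix that depends only on $Y$. Left multiplication by a matrix $W$ has trace $d\tr W$ on this space. Therefore
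\begin{equation}
\label{eq:absorb}
(\tr W)\,C(X;Y)=\frac1d\sum_{i=1}^{d^2}C(X_1,\dots,WX_i,\dots,X_{d^2};Y).
\end{equation}
Moreover, $C$ takes every matrix unit $E_{rs}$ as a value. Indeed, let $X_i=E_{r_is_i}$ run through all the units, and take $Y_0=E_{rr_1}$, $Y_i=E_{s_ir_{i+1}}$ for $0<i<d^2$, and $Y_{d^2}=E_{s_{d^2}s}$. Only the identity permutation contributes.

Substitute for the $X_i$ and $Y_i$ polynomials of degree at most $D$ that take these values at $\rho_0$. For each monomial of $h$, apply the right side of (\ref{eq:absorb}) once for each of its factors $\tr\rho(u)$, with $W=u$. Combining the results gives an ordinary polynomial whose degree is at most $(2d^2+1)D$ plus the length of $h$. It is a linear combination of substitutions into $C$, so it vanishes on $Z\setminus Z_d$. At $\rho\in Z_d$ its value is $h(\rho)\rho(C)$. This is $h(\rho_0)E_{rs}$ at $\rho_0$ and zero elsewhere, as required.
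\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
The complex span of $V_n$ contains $\zeta^{|x|}$ for every root of unity $\zeta$ of order at most $n$. These are $N=\sum_{j\le n}\varphi(j)\sim3n^2/\pi^2$ linearly independent functions of $|x|$, where $\varphi$ is Euler's function. Some nonzero combination of them vanishes at all lengths below $N-1$. Its real or imaginary part gives the lower bound.

For the upper bound, view each $n$-state table as a representation on $\mathbb Q^n$. Let $\mathcal Q_w$ be the family of all their rational subquotients of dimension at most $w$. Let $\tau(w)$ be the least $\tau$ such that every string of length $\tau$ agrees, on all of $\mathcal Q_w$ at once, with a complex polynomial of degree less than $\tau$; we put $\tau(0)=0$. By repeated substitution, every longer string also agrees with such a polynomial. In particular, for each $x$ there are coefficients $\alpha_s$ with $f(x)=\sum_{|s|<\tau(n)}\alpha_sf(s)$ for all $f\in V_n$. Hence $t(n)\le\tau(n)$.

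An irreducible rational representation splits over $\C$ as a direct sum of irreducibles. Let $\mathcal S$ consist of the summands, up to isomorphism, of the irreducible members of $\mathcal Q_w$. There are $n^{kn}$ tables, so $|\mathcal S|\le n^{kn+1}$ by the Jordan--H\"older theorem. A nonzero eigenvalue of a string in a table is a root of unity of order $j\le n$. If it occurs in a rational matrix of size at most $w$, then $\varphi(j)\le w$. This leaves at most $nw$ nonzero eigenvalues, and Lemma~\ref{lem:interp} applies. So there is a $\kappa(w)=O(n^2w^2\log^2n)$ such that every string agrees with a polynomial of degree less than $\kappa(w)$ on all irreducible members of $\mathcal Q_w$.

Put $w'=\lfloor w/2\rfloor$, and let $x=x_1x_2x_3$ with $|x_1|=|x_3|=\tau(w')$ and $|x_2|=\kappa(w)$. Choose $P_i$ of degree less than $|x_i|$ so that $x_1-P_1$ and $x_3-P_3$ vanish on $\mathcal Q_{w'}$, and $x_2-P_2$ vanishes on the irreducible members of $\mathcal Q_w$. (If $w'=0$, take $P_1=P_3=0$.)

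Let $W$ be a nonzero member of $\mathcal Q_w$. A composition series of $W$ has consecutive terms $W_1\subset W_2$ with $\dim W_1\le\frac12\dim W<\dim W_2$. Then $W/W_2$ and $W_1$ belong to $\mathcal Q_{w'}$, and $W_2/W_1$ is irreducible. After extending scalars to $\C$, the three factors of
\[
(x_1-P_1)(x_2-P_2)(x_3-P_3)
\]
map $W$ into $W_2$, then into $W_1$, and then to zero. Expanding this product expresses $x$ on all of $\mathcal Q_w$ by a polynomial of smaller degree. Thus $\tau(w)\le2\tau(\lfloor w/2\rfloor)+\kappa(w)$, and
\[
\tau(n)\le\sum_{j\le\log_2n}2^j\kappa(\lfloor n/2^j\rfloor)=O(n^4\log^2n).\qedhere
\]
\end{proof}

\section{Learning from short strings}
For a language $L$, let $y_L$ equal $1$ on $L$ and $-1$ elsewhere. An {\em interpolant} on a finite sample $X$ is a real hyperplane $P$, supported on $X$, with $K(P,x)=y_L(x)$ for all $x\in X$. Given weights $\mu(A)>0$, define
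\[
K_\mu(x,y)=\sum_{A\in\dfa(n)}\mu(A)\pred{x\in L(A)}\pred{y\in L(A)}.
\]
Unit weights give $K_n$.

\begin{cor}
\label{cor:interp}
Let $L$ have a DFA with at most $n$ states, and let $X$ contain all strings shorter than $t(n)$. For every $\mu$, an interpolant for $K_\mu$ on $X$ exists, and every interpolant satisfies $K_\mu(P,x)=y_L(x)$ for all $x\in\Sigma^*$.
\end{cor}
\begin{proof}
Since $y_L\in V_n$, it is given by a weight vector in feature space. Projecting that vector onto the span of the sample gives an interpolant. For any interpolant, $K_\mu(P,\cdot)-y_L$ belongs to $V_n$ and vanishes on $X$.
\end{proof}

The learner need not know $n$. Let $K^{(c)}_\lambda$ be the universal kernel $K^{(c)}$ with the term $\pred{x=y}$ multiplied by $\lambda>0$, which plays the part of a ridge parameter. Its interpolants exist and are unique.

\begin{thm}
Fix $c\ge6$ and let $n$ be sufficiently large. Let $L$ have a DFA with at most $n$ states, let $\ell\ge(n+1)^c$, and let $P_\lambda$ be the interpolant for $K^{(c)}_\lambda$ on all strings of length at most $\ell$. Then $K^{(c)}_\lambda(P_\lambda,\cdot)\to y_L$ uniformly on $\Sigma^*$ as $\lambda\to0$. In particular, the language of $P_\lambda$ is $L$ for all sufficiently small $\lambda$.
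\end{thm}
\begin{proof}
Define $N\ge n+1$ by $N^c\le\ell<(N+1)^c$. Let $\phi(x)$ have coordinates $\pred{x\in L(A)}\pred{|x|\ge j^c}$, for $A\in\dfa(j)$ and $j\le N$. On the sample the interpolant is exact. Off the sample its value is $\iprod{w_\lambda}{\phi(x)}$, where $w_\lambda$ is the ridge regression solution. As $\lambda\to0$, this tends to the least squares solution $w$ of minimum norm. Since $\phi$ takes finitely many values, it suffices to show that $\iprod{w}{\phi(x)}=y_L(x)$ for $|x|>\ell$.

On the band $j^c\le|x|<(j+1)^c$, the prediction of $w$ is given by the function $g_j\in V_j$ formed from its coordinates of levels $1,\dots,j$. The spaces $V_j$ are nested, so the $g_j$ can be varied independently, and the squared error is minimized on each band separately. For $j\ge n$ that error is zero.

Band $N-1$ lies entirely in the sample, and by Theorem~\ref{thm:short} it contains at least $t(N-1)$ consecutive lengths. For each $u$ of length $(N-1)^c$, the function $v\mapsto(g_{N-1}-y_L)(uv)$ belongs to $V_{N-1}$, and so it vanishes identically. Hence $g_{N-1}=y_L$ on all strings of length at least $(N-1)^c$. Setting the coordinates of level $N$ to zero therefore leaves no error on the last band, so by minimality they are zero. For $|x|>\ell$ we get $\iprod{w}{\phi(x)}=g_{N-1}(x)=y_L(x)$.
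\end{proof}

Corollary~\ref{cor:interp} has no counterpart for the maximum-margin hyperplane, which imposes only the inequalities $y_L(x)K_\mu(P,x)\ge1$.

\begin{thm}
\label{thm:svm}
There is an $\epsilon>0$ such that for infinitely many $n$ there are weights $n^{-O(n)}\le\mu(A)\le1$ with the following property. For every $\ell<2^{2^{n^\epsilon}}$, the maximum-margin hyperplane for $K_\mu$, trained on all strings of length at most $\ell$ labeled by the two-state language $\Sigma^+$, misclassifies some string.
\end{thm}
\begin{proof}
Apply the construction of Theorem~\ref{thm:hard} to a deterministic machine of size polynomial in $m$ that uses $2^m$ cells and counts for at least $2^{2^{m-1}}$ steps before accepting. Complete each selection of the three list systems with a rejecting sink. This gives a family $\mathcal F$ of $2^m+2$ automata with $p+1=m^{O(1)}$ states, whose shortest common string $x^*$ has length at least $2^{2^{m-1}}$. Put $n=p+2$ and $B=4|\mathcal F|+1$.

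Give weight $1$ to one automaton for $\Sigma^*$, and to one automaton for each language $\Sigma^+\setminus L(A)$ with $A\in\mathcal F$. Give all other automata weight $1/(9B\,|\dfa(n)|)$. The feature of $A$ is $\sqrt{\mu(A)}\,\pred{x\in L(A)}$.

The vector with coefficient $-1$ on $\Sigma^*$ and $2$ on the other features of weight $1$ meets the margin constraints on all strings shorter than $x^*$. So the optimal vector has squared norm at most $B$. By the Cauchy--Schwarz inequality, its light features contribute at most $1/3$ in absolute value on any string. The features of weight $1$ take the same values on $x^*$ as on the empty string, where the hyperplane is at most $-1$. Its value at $x^*\in\Sigma^+$ is therefore at most $-1/3$.
\end{proof}

\section{Conclusion}
The values of a hyperplane for $K_n$ are fixed by strings of polynomial length, while deciding whether they ever exceed a threshold takes exponential space. Several questions remain. For the untruncated kernel $K^{(1)}$ we have proved only the bound on automaton size; is emptiness EXPSPACE-hard there too? Is $t(n)$ nearly quadratic? Theorem~\ref{thm:short} concerns exact agreement, and we have not bounded how much a small error on short strings can grow on long ones; is the growth at most singly exponential in $n$? Finally, does the failure in Theorem~\ref{thm:svm} occur for the unweighted kernel $K_n$?

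\end{document}
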